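# The Worst-Case Cost of Incentivizing Fair Lateral Data Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A publisher releases one dataset to $n$ consumers, each of whom maximizes accuracy on a binary task known to the publisher. Maio and Chaintreau proposed choosing the release so that every best response satisfies demographic parity. They showed that such *incentive-compatible* representations can be cheap for logarithmically many independent random tasks. We determine the worst-case cost for arbitrary tasks, which may be correlated with one another and with group membership.

In their model of deterministic representations, with two groups of equal size, the worst-case ratio of this cost to the cost of fairness is $2^{\Theta(\sqrt{n\log n})}$. We also determine the ratio, up to a constant factor in the exponent, for every value of the cost of fairness. If the publisher may randomize, with parity holding in expectation, the worst-case ratio drops to between $n-1$ and $72n$. Under demographic secrecy it is unbounded already for two consumers.

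The randomized construction takes polynomial time and works for any number of groups of any sizes. If the parity gaps of the tasks sum to $\Delta$, it alters an expected fraction of at most $36\Delta$ of each group's records.

**KEYWORDS:** algorithmic fairness, fair representations, incentives, cost of fairness, information design

## 1 INTRODUCTION

A dataset sold by a broker is typically used by many firms for different purposes. A broker who wants all of their decisions to be fair can hide group membership completely. This protects against every possible buyer, but it can destroy a constant fraction of the data's value even when the firms would have been fair on the raw data. Maio and Chaintreau [12] identified this *cost of demographic secrecy* and proposed an alternative: publish the data in a form under which profit-maximizing firms are fair by choice.

They asked what this alternative costs, and answered the question in a random model. With $\frac14\log|V|$ tasks on a population $V$, and labels drawn independently of each other and of the groups, incentives can cost no more than fairness itself. They singled out correlated tasks, and tasks correlated with group membership, as the harder case left open.

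The difficulty is that all firms see the same release. Blurring records to correct one firm disturbs a second, and correcting the second disturbs a third. Can a small amount of unfairness force the publisher to blur everything? If not, how far do the corrections spread?

We answer these questions for firms that maximize binary classification accuracy, assuming that the publisher knows their tasks. The benchmark is the cost of fairness $K$, the total number of errors the firms would make if each had the raw data and were constrained to be fair. The ratios below are for two groups of equal size.

- **Deterministic representations.** The loss is bounded in terms of $n$ and $K$ alone, whatever the size of the population. For $n\ge3$, its worst-case ratio to $K$ is
$$n^{\Theta(1+n/t)},\qquad t=\max\{\log K,\ \sqrt{n\log n}\}.$$
The maximum over $K$ is $2^{\Theta(\sqrt{n\log n})}$. The ratio is $\Theta(n)$ once $K\ge 2^{Cn}$, for an absolute constant $C$. (Section 4)
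- **The limits of pairing.** The construction in [12] either leaves a record alone or merges it into a demographically balanced set. Every method of that kind has worst-case ratio $2^{\Omega(n)}$, even with randomization. (Section 4)
- **Randomized representations.** Randomization stops the corrections from spreading. It suffices to alter $72K$ records in expectation, however many firms there are, and the worst-case ratio is $\Theta(n)$. The construction is efficient and extends to arbitrary groups. (Section 5)

Section 6 discusses the limitations of these guarantees.

## 2 RELATED WORK

Fair representations were introduced by Zemel et al. [17] and studied for transfer between tasks by Madras et al. [11]. Most of the theory concerns representations that hide the protected attribute. Zhao and Gordon [18] bound the accuracy that must be lost when base rates differ, and Lechner et al. [10] prove impossibility results for representations meant to serve all tasks. Strack and Yang [15] characterize the signals that reveal nothing about a protected attribute. Agarwal and Deshpande [1] study the value of randomization for fair classification and representation with a single task. Sohn, Lin and Song [14] tailor pre-processing to a supervised task.

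The closest work is [12], from which we take the model and the notion of incentive compatibility. Its positive result for several consumers (Theorem 5.4 there) holds with probability at least $7/10$ in the random model described above. We know of no earlier bound on the cost of incentive compatibility in terms of the cost of fairness for an arbitrary family of tasks. That paper also uses codes to make secrecy expensive. We use them to make corrections propagate.

A randomized representation is a public signaling scheme in the sense of Kamenica and Gentzkow [9], with binary-action receivers and no externalities as in [2]. Pooling states until a receiver is almost indifferent is a basic idea of that literature, and we use it in Section 5. Dughmi and Xu [6] and Xu [16] study the complexity of optimizing public schemes. Babichenko, Talgam-Cohen and Zabarnyi [3] study constraints on posteriors, partly motivated by discrimination, and give approximation schemes for a constant number of states. These works do not compare a public scheme with separately constrained fair decisions. They also break ties in the sender's favor, whereas we require every best response to be fair.

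Our deterministic constructions use the Steinitz lemma [8] and linear-algebraic rounding [4]. They set aside a small reserve in advance to remove the final errors, in the manner of the absorbing method [13].

## 3 UTILITY OF INCENTIVE-COMPATIBLE REPRESENTATIONS

**Individuals, Groups, and Tasks.** A finite set $V$ is divided into nonempty groups $V_g$, $g\in G$. Consumer $j\in[n]$ has a task $f_j:V\to\{-1,+1\}$ with *target* $S_j=f_j^{-1}(+1)$. Put $\mu_g(A)=|A\cap V_g|/|V_g|$ and
$$p_{j,g}=\mu_g(S_j),\qquad p_j^+=\max_g p_{j,g},\qquad p_j^-=\min_g p_{j,g}.$$
The *gap* of task $j$ is $\Delta_j=p_j^+-p_j^-$, and the *total gap* is $\Delta=\sum_j\Delta_j$. Logarithms are to base 2.

**Representations.** In [12], a representation is a partition of $V$, and consumers see only the part containing each individual. We also consider the usual randomized version.

*Definition 3.1.* (Representation) A *randomized representation* is a finite family of nonzero vectors $y\in\mathbb R_{\ge0}^V$, called *signals*, whose sum is the all-ones vector. Individual $v$ is published as signal $y$ with probability $y(v)$. A *partition* is the case in which all signals are indicator vectors.

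We identify sets with their indicator vectors, write $\mathbf 1_v$ for the indicator of $\{v\}$, and put $y(A)=\sum_{v\in A}y(v)$. A signal is *raw* if it is supported on one individual. It is *secret* if $y(V_g)/|V_g|$ does not depend on $g$. A representation is *demographically secret* if all its signals are secret. An individual published as a signal that is not raw is *linked*.

**Data-Consumer Utility.** Each consumer selects some of the signals, aiming to maximize the expected number of correctly classified individuals. The *margin* of $y$ on task $j$ is $f_j(y)=\sum_v y(v)f_j(v)$. A best response selects signals of positive margin, rejects those of negative margin, and is arbitrary at ties. It makes $\min\{y(S_j),y(V\setminus S_j)\}$ errors on $y$.

The *loss* of a representation is the sum of these errors over signals and consumers. It is the social welfare given up relative to the raw data. It is at most $n$ times the expected number of linked individuals.

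*Definition 3.2.* (Incentive Compatibility [12]) A selection satisfies *demographic parity* if $\sum_{y\text{ selected}}y(V_g)/|V_g|$ does not depend on $g$. A representation is *incentive compatible* if every best response of every consumer satisfies demographic parity.

Replacing $f_j$ by $-f_j$ affects neither incentive compatibility nor loss.

**Cost of Fairness.** The *cost of fairness*, CoF, is the least total number of errors when each consumer classifies the raw data subject to demographic parity. It is at least $\Delta\min_g|V_g|$, and it is a lower bound on the loss of any incentive-compatible representation.

An instance is *binary-balanced* if it has two groups of equal size. We then encode group membership by $\gamma:V\to\{-1,+1\}$ and call $\gamma(y)=\sum_v y(v)\gamma(v)$ the *imbalance* of $y$. A set of imbalance zero is *balanced*. Changing one decision changes the imbalance of the selected set by one, so
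$$\mathrm{CoF}=\sum_j|\gamma(S_j)|=\Delta|V|/2. \tag{1}$$

## 4 THE COST OF INCENTIVE COMPATIBILITY

All instances in this section are binary-balanced.

*Definition 4.1.* (Price of Incentives) For an integer $K\ge1$, let $\Pi(n,K)$ be the supremum, over instances with $n$ consumers and $\mathrm{CoF}=K$, of the least loss of an incentive-compatible partition divided by $K$. Define $\Pi^{\mathrm{rand}}(n,K)$ in the same way, using the infimum over randomized representations.

The analogous price of secrecy is infinite. Take many copies of the example in [12, Theorem 4.7], which has $f_1f_2=\gamma$ and $\mathrm{CoF}=0$. Any pair of decisions on a secret signal is wrong, on one of the two tasks, for every member of one group. The loss is therefore at least $|V|/2$. Changing one label gives $\mathrm{CoF}=1$ and loss at least $|V|/2-1$.

### 4.1 Two Simple Obstructions

In the examples below, we equalize the groups by adding individuals who belong to no target. The first shows that a factor of about $n$ is unavoidable.

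**Proposition 4.2.** *For $n\ge2$ and $K\ge1$, $\ \Pi(n,K)\ge\Pi^{\mathrm{rand}}(n,K)\ge n-1$.*

*Proof.* Take a set $A$ in one group and disjoint sets $T_2,\dots,T_n$ in the other, all of size $K$. Let $S_1=A$ and $S_j=A\cup T_j$ for $j\ge2$. Then $\mathrm{CoF}=K$.

Suppose consumer 1 rejects at ties. Every signal it selects has a strict majority from the group of $A$, so parity forces it to select none. Hence every signal $y$ of an incentive-compatible representation has $a:=y(A)\le b:=y(V\setminus A)$. On this signal, consumer 1 makes $a$ errors and consumer $j\ge2$ makes
$$\min\{a+y(T_j),\,b-y(T_j)\}\ge a\bigl(1-y(T_j)/b\bigr).$$
The total is at least $(n-1)a$. Sum over the signals. □

The second shows that linking individuals only in secret signals, as the disparity-diminishing pairs of [12] do, can be much worse.

**Proposition 4.3.** *For $h,K\ge1$ there is an instance with $2h+1$ consumers and $\mathrm{CoF}=K$ in which every incentive-compatible randomized representation using only raw and secret signals has loss at least $2^{h-1}K$.*

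*Proof.* Take disjoint sets $U_0,\dots,U_h$ in alternating groups, with $|U_\ell|=2^\ell K$. One target is $U_0$. For each $\ell<h$, split $U_{\ell+1}$ into halves $T,T'$ and add the targets $U_\ell\cup T$ and $U_\ell\cup T'$.

Secret signals do not affect parity, so each target must have equal raw mass in the two groups. Thus $U_0$ has no raw mass, and by induction no $U_\ell$ does. A secret signal with mass $a$ on $U_{h-1}$ has mass at least $a$ on the opposite group. Each member of that group lies outside at least one of the last two targets. Those two consumers therefore make at least $a$ errors on the signal between them. □

### 4.2 Arbitrary Partitions

Unbalanced parts give the publisher more power. Our first main result says how much.

**Theorem 4.4.** *Let $n\ge3$, $K\ge1$ and $t=\max\{\log K,\sqrt{n\log n}\}$. Then, with absolute implied constants,*
$$\Pi(n,K)=n^{\Theta(1+n/t)}.$$
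*In particular, $\sup_K\Pi(n,K)=2^{\Theta(\sqrt{n\log n})}$. Moreover, there is an absolute constant $C$ such that $n-1\le\Pi(n,K)\le73n$ whenever $K\ge2^{Cn}$.*

The upper bounds follow from bounds on the number of linked individuals.

**Theorem 4.5.** *There is an absolute constant $C\in\mathbb N$ such that every binary-balanced instance with $n$ consumers and $\mathrm{CoF}=K$ has*

*(a) an incentive-compatible partition linking at most $72K+2^{Cn}$ individuals;*

*(b) if $n\ge2$, for each integer $1\le t\le n$, an incentive-compatible partition linking at most $n^{O(n/t)}(K+2^{Ct})$ individuals.*

Part (a) rounds the construction of Section 5. Part (b) corrects the consumers in blocks of $t$, in order of target size. Among many more than $2^t$ individuals, most have look-alikes who agree with them on a whole block. These let us correct the block without disturbing earlier ones, at the expense of a factor $n^{O(1)}$ per block. Both proofs are in the Supplementary Material.

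The lower bound comes from instances in which look-alikes do not exist.

**Lemma 4.6.** *Let $k\ge16$ be a multiple of 8, and let $h,K\ge1$ satisfy $Kk^h\le2^{k/8}$. There is an instance with $1+64kh$ consumers and $\mathrm{CoF}=K$ in which every incentive-compatible partition has loss at least $K(k/18)^h$.*

*Proof.* The fraction of words in $[64]^k$ that agree with a given word in at least $k/8$ positions is at most
$$\binom{k}{k/8}64^{-k/8}\le(e/8)^{k/8}\le2^{-k/8}.$$
Gilbert's greedy argument [7] therefore gives $2^{k/8}$ words, any two agreeing in fewer than $k/8$ positions. View them as $k$-element subsets of a set of size $64k$.

We build disjoint generations $U_0,\dots,U_h$ in alternating groups, with $|U_\ell|=Kk^\ell$. One consumer has target $U_0$. For each $\ell<h$ there are $64k$ consumers of *level* $\ell$. Give each $u\in U_\ell$ a different word, and put $u$ in the corresponding $k$ targets of level $\ell$. For each of these targets, give $u$ a child in $U_{\ell+1}$ who belongs to that target and to no other of level $\ell$. All targets except $U_0$ are balanced, so $\mathrm{CoF}=K$.

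Fix an incentive-compatible partition, and let all consumers reject at ties. Let $x_\ell$ count the linked members of $U_\ell$. As in Proposition 4.2, the first consumer selects nothing, so $x_0=K$.

Consider a part of size $s\ge2$ with $a$ members in $U_\ell$ and $b$ in $U_{\ell+1}$. Suppose $\nu$ consumers of level $\ell$ select it. Each of their targets contains at least $(s+1)/2$ of its members, and hence at least $(s^2-1)/8$ of its pairs. A pair inside $U_\ell$ lies in at most $k/8$ targets of level $\ell$. A pair meeting $U_{\ell+1}$ lies in at most one, and any other pair lies in none. Therefore
$$\nu\,\frac{s^2-1}{8}\le\frac k8\cdot\frac{a(s-1)}2+b(s-1),\qquad\text{so}\qquad \nu s\le\frac{ka}{2}+8b. \tag{2}$$

Now add up the imbalances of the sets selected by the consumers of level $\ell$. By parity the sum is zero. Up to sign, the singletons contribute
$$k(|U_\ell|-x_\ell)-(|U_{\ell+1}|-x_{\ell+1})=x_{\ell+1}-kx_\ell.$$
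By (2), the other parts contribute at most $kx_\ell/2+8x_{\ell+1}$ in absolute value. It follows that $x_{\ell+1}\ge kx_\ell/18$.

Since $k\ge16$, (2) also gives $\nu\le k/2$. Each linked member of $U_{h-1}$ is thus wrongly rejected by at least $k/2$ consumers. The loss is at least $(k/2)K(k/18)^{h-1}$. □

*Proof of Theorem 4.4.* For the upper bound, apply Theorem 4.5(b) with block size $\min\{n,\lceil t/C\rceil\}$. This gives
$$\Pi(n,K)\le n^{O(1+n/t)}\bigl(1+2^{t+C}/K\bigr).$$
If $t=\log K$, then $2^t/K=1$. Otherwise $2^t=n^{n/t}$. The bound follows in both cases.

For the lower bound, put $k=8\lceil2t\rceil$ and $h=\lfloor(n-1)/(64k)\rfloor$. Then $16t\le k\le24t$ and $k/18\ge\sqrt n$. If $h\ge1$, then $k\le n$, so $h\log k\le(n\log n)/t\le t$ and $Kk^h\le2^{2t}\le2^{k/8}$. Lemma 4.6, padded with constant tasks, gives $\Pi(n,K)\ge n^{h/2}$. Proposition 4.2 gives $\Pi(n,K)\ge n^{1/2}$ in any case. Since $h+1\ge n/(64k)$, we have $\max\{1,h\}=\Omega(1+n/t)$.

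The last assertion follows from Proposition 4.2 and Theorem 4.5(a). □

## 5 GAINS OF RANDOMIZING THE REPRESENTATION

In Lemma 4.6, a linked individual necessarily disappears from many of the selected sets to which it belonged. Randomization lets the publisher remove an individual from some selected sets while keeping the others unchanged. We return to arbitrary groups.

**Theorem 5.1.** *Every instance, with any number of groups of any sizes, has an incentive-compatible randomized representation in which the expected fraction of linked individuals in each group is at most $36\Delta$. In particular, each consumer's error rate in each group is at most $36\Delta$. The representation can be computed in time polynomial in $|V|$ and $n$.*

The loss is thus at most $36n\,(|V|/\min_g|V_g|)\,\mathrm{CoF}$. Together with (1) and Proposition 4.2, this determines the price up to a constant factor.

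**Corollary 5.2.** *For $n\ge2$ and $K\ge1$, $\ n-1\le\Pi^{\mathrm{rand}}(n,K)\le72n$.*

We now prove Theorem 5.1. If $\Delta=0$, publish the raw data. If $\Delta\ge1/36$, publish a single signal. So assume $0<\Delta<1/36$.

Delete constant tasks, and keep only one of any tasks that agree up to sign. This can only decrease $\Delta$, and leaves it positive. Choose signs so that $p_j^++p_j^-\le1$, which gives $p_j^+\le(1+\Delta)/2$. Define
$$\varepsilon_j=\Delta_j/p_j^+,\qquad \lambda(v)=\sum_{j:\,v\in S_j}\varepsilon_j,\qquad H=\{v:\lambda(v)\ge1/4\}.$$
Here $\varepsilon_j$ is the fraction of its target that consumer $j$ must give up in its most favored group to reach the lowest group's rate. The average of $\lambda$ over any group is at most $\Delta$, so $\mu_g(H)\le4\Delta$.

Call task $j$ *buried* if $S_j\subseteq H$. For every other task, fix a *witness* $v_j\in S_j\setminus H$. An unburied task has $\varepsilon_j<1/4$, and hence $p_j^->0$.

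We first spread the corrections over an auxiliary time interval $[0,1)$.

**Lemma 5.3.** *Each unburied task $j$ can be made* active *on a set $I_j\subseteq[0,1)$ of measure $\varepsilon_j$ so that:*

*(i) if $i\ne j$ are active at the same time, then $v_j\notin S_i$;*

*(ii) the sets $U_s=H\cup\bigcup_{j:\,s\in I_j}S_j$ satisfy $\mu_g(U_s)\le3/4$ and $\int_0^1\mu_g(U_s)\,ds\le5\Delta$ for all $g$;*

*(iii) $[0,1)$ splits into at most $n+1$ intervals on which the set of active tasks is constant.*

*Proof.* Consider the unburied tasks with $\varepsilon_j>0$. For $i\neq j$, write $i\sim j$ if $v_j\in S_i$ or $v_i\in S_j$. Every nonempty set $J$ of these tasks satisfies
$$\sum_{j\in J}\varepsilon_j\Bigl(\varepsilon_j+\sum_{i\in J,\ i\sim j}\varepsilon_i\Bigr)\le2\sum_{j\in J}\varepsilon_j\lambda(v_j)<\frac12\sum_{j\in J}\varepsilon_j.$$
For some $j\in J$, the expression in parentheses is therefore less than $1/2$. Repeatedly placing such a task last gives an order in which each task and its earlier neighbors have total $\varepsilon$ less than $1/2$.

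Schedule the tasks in this order. For task $j$, forbid the times at which an earlier neighbor is active. Also forbid the times at which the already active tasks have $\sum p_i^+>1/8$. The latter times have measure at most $8\sum_i\varepsilon_ip_i^+\le8\Delta<1/2$, so enough time remains. Let $I_j$ be the earliest permitted times of total measure $\varepsilon_j$.

This gives (i). Each task creates at most one new breakpoint, which gives (iii). Finally,
$$\mu_g(U_s)\le4\Delta+\tfrac18+\tfrac{1+\Delta}2\le\tfrac34,\qquad \int_0^1\mu_g(U_s)\,ds\le4\Delta+\sum_j\varepsilon_jp_j^+=5\Delta.\qquad□$$

The next lemma is the key step. Any subset of the active tasks can be switched off, and the side effects on inactive tasks do not depend on the subset. We can therefore use different subsets in different groups without making an inactive task unfair.

**Lemma 5.4.** *Fix a time $s$ with active set $J$. There are a set $E_s$ of inactive tasks and signs $c_{j,s}$, $j\in E_s$, with the following properties. Every buried task lies in $E_s$ and has $c_{j,s}=-1$. For every $u\in U_s$ and $J'\subseteq J$, some nonnegative integer vector $x$ of total mass $2^{O(n)}$ has nonzero margins with signs*
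$$a_j=\begin{cases}c_{j,s}& j\in E_s,\\ -1& j\in J',\\ f_j(u)&\text{otherwise.}\end{cases} \tag{3}$$
*For $j\in E_s\cup J'$, the task $f_j$ equals $a_j$ everywhere outside $U_s$.*

*Proof.* Write $U=U_s$, and note that $U\neq V$. Call $j$ *inner* if $f_j$ takes a constant value $c_{j,s}$ outside $U$. In that case put $T_j=\{v:f_j(v)\ne c_{j,s}\}\subseteq U$. Active and buried tasks are inner, with $T_j=S_j$ and $c_{j,s}=-1$.

The sets $T_j$ are distinct, so at most $n-1$ elements of $U$ distinguish them all [5]. Indeed, add elements one at a time, each separating two sets that are not yet distinguished. Give these elements the weights $2,4,8,\dots$ and all others weight zero, and call this vector $r$. The numbers $r(T_j)$ are distinct even integers below $2^n$.

Put $\theta=2^{n+2}$. Let $\sigma_j=-1$ for $j\in J'$ and $\sigma_j=+1$ for $j\in J\setminus J'$, and define
$$w=r+\sum_{j\in J}\bigl(\theta-r(S_j)+\sigma_j\bigr)\mathbf 1_{v_j}.$$
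By Lemma 5.3(i), $w(S_j)=\theta+\sigma_j$ for $j\in J$. For an inactive inner task $i$ there are three cases.

- If $T_i$ contains no active witness, then $w(T_i)<\theta$. This includes every buried task.
- If $T_i$ contains at least two, then $w(T_i)\ge2(\theta-2^n)>\theta$.
- If $T_i$ contains only $v_j$, then $w(T_i)-\theta=r(T_i)-r(S_j)+\sigma_j$. This has the sign of the nonzero even integer $r(T_i)-r(S_j)$.

In each case $w(T_i)-\theta$ is nonzero and its sign does not depend on $J'$. Let $E_s$ consist of the inactive inner tasks for which it is negative.

Choose a nonempty $B\subseteq V\setminus U$, of size at most $n+1$, on which every task that is not inner takes both values. Set
$$x=\kappa\mathbf 1_u+2\theta\,\mathbf 1_B+w,\qquad \kappa=2\theta(|B|-1)+w(U).$$
Its margins are as follows.

- If $j$ is not inner, then $f_j(u)f_j(x)\ge\kappa-2\theta(|B|-2)-w(U)>0$.
- If $j$ is inner and $u\notin T_j$, then $f_j(u)=c_{j,s}$ and $c_{j,s}f_j(x)\ge\kappa+2\theta|B|-w(U)>0$.
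- If $j$ is inner and $u\in T_j$, then $f_j(u)f_j(x)=\kappa-2\theta|B|+2w(T_j)-w(U)=2(w(T_j)-\theta)$.

These are the signs in (3). □

*Proof of Theorem 5.1.* We first specify a fair plan of decisions, and then build signals that implement it.

**The plan.** For an unburied task $j$, let $\alpha_j$ be the measure of $\{s:j\notin E_s\}$. For each group $g$, let $I_{j,g}$ be the final portion of $I_j$ of measure
$$|I_{j,g}|=\alpha_j\bigl(1-p_j^-/p_{j,g}\bigr)\le\varepsilon_j.$$
For $u\in V_g$ and $s\in[0,1)$, define $a(u,s)$ by (3) with $J'=\{j:s\in I_{j,g}\}$. When $u\notin U_s$, this is just the label vector of $u$.

For uniform $u\in V_g$ and uniform $s$, the probability that $a_j(u,s)=+1$ is
$$\bigl|\{s:j\in E_s,\ c_{j,s}=+1\}\bigr|+p_{j,g}\bigl(\alpha_j-|I_{j,g}|\bigr).$$
The second term equals $\alpha_jp_j^-$, so the probability does not depend on $g$. For a buried task the probability is zero. The plan thus satisfies demographic parity.

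Call $(y(V_h))_{h\in G}$ the *composition* of $y$. Let $e_g$ be the unit vector of group $g$, and let $\pi_h=|V_h|/|V|$. Suppose a signal has nonzero margins with signs $a$, and its composition is $m e_g$ plus a multiple of $\pi$. Its effect on the differences between selection rates is the same as giving decisions $a$ to mass $m$ of group $g$. It suffices to implement each piece of the plan in this sense.

**Pieces with $u\in U_s$.** For a group $g$, time splits into at most $2n+1$ intervals on which $J$ and $J'$ are constant. Fix such an interval $I$ and an individual $u\in U_s\cap V_g$. Let $x$ come from Lemma 5.4, and let $\phi_h$ be the uniform probability vector on $V_h\setminus U_s$.

For $v\notin U_s$, each $a_j(u,s)$ equals $f_j(u)$ or $f_j(v)$. Hence every margin of $\mathbf 1_u+\phi_h$ is zero or has the planned sign. Put $\tau=\Delta/(5|V|)$, $\delta=\tau/(|V|\,x(V))$, and
$$y=\delta x+\sum_{h\in G}b_h(\mathbf 1_u+\phi_h),$$
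where
$$b_h=\tau\pi_h-\delta x(V_h)\quad(h\ne g),\qquad 2b_g=1+\tau\pi_g-\delta x(V_g)-\sum_{h\ne g}b_h.$$
All coefficients are nonnegative and $\delta>0$, so $y$ has nonzero margins with the planned signs. Its composition is $e_g+\tau\pi$, and $\|y-\frac12(\mathbf 1_u+\phi_g)\|_1\le5\tau$. We use the signal $|I|\,y$.

Let $q_v$ be the measure of $\{s:v\in U_s\}$. Together, these signals place on $v\in V_g$ a mass of at most
$$\frac{q_v}2+\frac12\int_0^1\frac{\mu_g(U_s)}{1-\mu_g(U_s)}\,ds+5\tau|V|\le\frac{q_v}2+11\Delta. \tag{4}$$

**Pieces with $v\notin U_s$.** These occur only for $v\notin H$, where $q_v\le\lambda(v)<1/4$. We must give the label vector of $v$ to mass $1-q_v$ of its group. We use two signals:

- a raw signal of mass $1-q_v-23\Delta>0$ on $v$;
- a signal consisting of mass $12\Delta$ on $v$ and mass $11\Delta$ of *filler* from the group of $v$.

In the second signal, $v$ determines every decision, whatever the filler is.

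**Feasibility.** Before filler is assigned, (4) shows that each $v\notin H$ has used mass at most $1-q_v/2$. Each $v\in H$ has used at most $1/2+11\Delta<1$.

Multiply all the signals, including their filler requirements, by $1-\tau$. Their total composition becomes
$$(1-\tau)\Bigl(|V|+\tau\sum_vq_v\Bigr)\pi,$$
a multiple of $\pi$ that is at most $|V|\pi$. The unused mass of each group therefore suffices for its filler. What is left after assigning filler has composition proportional to $\pi$. Publish it as one final secret signal.

Ties can occur only in this final signal. All differences between selection rates are $1-\tau$ times those of the plan, so they vanish. The raw mass in group $g$ is at least
$$(1-\tau)\sum_{v\in V_g\setminus H}(1-q_v-23\Delta)\ge(1-\tau)(1-28\Delta)|V_g|\ge(1-29\Delta)|V_g|,$$
using $q_v=1$ on $H$ and Lemma 5.3(ii). There are $O(n|V|)$ signals, and every step uses rational numbers of polynomial length. □

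We record what the rounding argument will need.

*Remark 5.5.* When $0<\Delta<1/36$, the construction has the following properties, also for the tasks deleted at the start.

1. Its raw signals carry at least a $1-29\Delta$ fraction of each group.
2. Every signal except the final one has nonzero margins, with the same signs as those of some nonnegative integer vector on $V$ of mass $2^{O(n)}$.
3. Each task either takes both values in every group, or makes the same decision on all signals except possibly the final one.

## 6 DISCUSSION

### 6.1 Can the total gap be replaced by the largest gap?

Theorem 5.1 is informative only when $\Delta<1/36$. It is not enough for each gap to be small separately.

For $|V|=2^k\ge4$, the fair code of [12, Lemma 7.3] gives $|V|/2$ tasks of gap zero, such that any two individuals disagree on at least half of them. Add one consumer targeting each individual. Every gap is at most $2/|V|$.

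As in Proposition 4.2, no individual can hold a strict majority of any signal in an incentive-compatible representation. Two independent draws from a signal are therefore distinct with probability at least $1/2$. A consumer's error rate on a signal is at least half the probability that two such draws have different labels. The consumers from the code thus have average error rate at least $1/8$.

### 6.2 What do the guarantees assume?

As in [12], the publisher knows the tasks, and consumers optimize exactly using only the release. Outside secret signals our incentives are strict, but they can be very weak. We prove nothing about approximate optimizers or misreported tasks. The error bounds are measured against whole groups, so a consumer with a small target may lose all of it.

For randomized representations, consumers know the mechanism but not its coin flips, and parity holds in expectation over those flips. Our partitions give exact parity in the realized population, but we construct them only for two groups of equal size. The lower bounds use the requirement that every best response be fair. They make no claim about consumers who break ties as the publisher asks.

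## 7 CONCLUSION

For known binary tasks and two groups of equal size, the cost of incentivizing demographic parity is bounded in terms of the number of consumers and the cost of fairness, whatever the correlations. No such bound holds for demographic secrecy. The worst-case ratio is $2^{\Theta(\sqrt{n\log n})}$ for partitions and $\Theta(n)$ for randomized representations. It remains open how these ratios change when every incentive must hold with a fixed margin.

## SUPPLEMENTARY MATERIAL

Throughout, $V$ is binary-balanced. Any subset $A$ of a balanced set can be made balanced, within that set, by adding $|\gamma(A)|\le|A|$ individuals. The two standard rounding facts we use are stated at the end.

### Exact Repair

Call a partition $Z$ of a balanced set *proper* if every part is balanced or has odd size. Define its *disparities* by
$$D_j=\sum_{z\in Z:\ f_j(z)>0}\gamma(z).$$
Odd parts have no ties, so a proper partition with all disparities zero is incentive compatible. Since the imbalances of the parts sum to zero, negating $f_j$ negates $D_j$ in a proper partition. Both constructions below produce proper partitions with zero disparities.

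*Definition A.1.* (Draft) An *$(i,b,L)$-draft* is a pair of disjoint sets $y,y'$ such that all of the following are at most $L$:
$$|\gamma(y)-b|,\quad|\gamma(y')+b|,\quad|f_i(y)|,\quad|f_i(y')|,\quad|f_j(y)-f_j(y')|\ \ (j\in[n]).$$
If $|b|\le L$, two empty sets form such a draft.

**Lemma A.2.** *For every integer $L\ge n$ there is a balanced $R\subseteq V$, with $|R|=O(n^5L)$, that has the following property. Let $Z$ be a proper partition of $V\setminus R$ with a distinguished, possibly empty, balanced part $z_0$. Suppose that:*

- *no task equals $\pm\gamma$ on $V\setminus R$;*
- *whenever $D_i\ne0$, the task $f_i$ takes both values in both groups of $V\setminus R$;*
- *$z_0$ contains pairwise disjoint $(i,-D_i,L)$-drafts, one for each $i$ with $D_i\ne0$.*

*Then $z_0\cup R$ can be repartitioned to give a proper partition of $V$ with all disparities zero.*

*Proof.* **The reserve.** A *cell* is the set of individuals with prescribed values of $(\gamma,f_i,f_j)$, for some $i,j\in[n]$. There are at most $8n^2$ cells. Put $T=320n^3L$. While some cell has between $1$ and $T-1$ remaining members, discard those members. This happens at most once per cell.

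Let $W$ be the set that remains. In each cell that meets $W$, mark $T$ members of $W$. Let $R$ be a smallest balanced set containing the discarded and marked individuals. Then $|R|=O(n^5L)$ and $V\setminus R\subseteq W$. We will use at most $T$ marked individuals in all, so every request from a cell meeting $W$ can be met.

**Switches.** Tasks that agree up to sign on $W$ have the same disparity up to sign, as long as all unbalanced parts lie in $W$. It is therefore enough to treat one task $i$ from each such class with $D_i\ne0$.

A *switch of value $b$* for $i$ is a pair of disjoint odd sets $z,z'\subseteq W$ such that
$$\gamma(z)=b,\qquad\gamma(z')=-b,\qquad f_i(z)=1,\qquad f_i(z')=-1,$$
and every task outside the class of $i$ makes the same decision on both. Adding these two parts adds $b$ to $D_i$ and leaves the disparities of other classes unchanged.

If $D_i$ is odd, we build one switch of value $-D_i$. If it is even, we build one of value $-D_i-1$ from the given draft and one of value $1$ from the empty draft. In each case we start from an $(i,b,L+1)$-draft $y,y'$ with $b$ odd, whose margins still obey the bounds with $L$.

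**Building a switch.** Fix $j$ outside the class of $i$. There are $u,v\in W$ with
$$\gamma(u)=-\gamma(v),\qquad f_i(u)=-f_i(v),\qquad f_j(u)=f_j(v).$$
To see this, recall that all four values of $(\gamma,f_i)$ occur in $W$. If no such pair existed, $f_j$ would be an odd function of $(\gamma,f_i)$ on $W$. It would then be one of $\pm\gamma,\pm f_i$, which is excluded.

For each such $j$, reserve $80nL$ pairs of marked individuals from the $(\gamma,f_i,f_j)$-cells of $u$ and $v$, all disjoint. Take the first $k_j$ of these pairs, where the $k_j$ are independent and uniform in $[80nL]$. Let $Y$ be the union of $y$, $y'$ and all pairs taken.

With the other choices fixed, $f_j(Y)$ is an arithmetic progression in $k_j$ with step $\pm2$. Hence
$$\Pr\bigl[|f_j(Y)|\le39L\bigr]\le\frac{39L+1}{80nL}\le\frac1{2n}.$$
Fix a choice with $|f_j(Y)|>39L$ for all these $j$.

Split the chosen pairs into two families by Fact A.3, and add one family to $y$ and the other to $y'$. This changes neither $\gamma$ nor $f_i$ on either set. The two margins on task $j$ now differ by at most $L+34n\le35L$. They therefore have the same sign, and each exceeds $2L$ in absolute value.

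It remains to move the values of $(\gamma,f_i)$ to $(b,1)$ and $(-b,-1)$. For each set, the two required changes have the same parity and absolute value at most $L+1$. They can be made by adding at most $L+1\le2L$ marked individuals, since all four vectors $(\pm1,\pm1)$ are available. No margin of a task outside the class changes sign. Both sets have odd size because $b$ is odd.

There are at most $2n$ switches, and each needs at most $160n(n-1)L+4L\le160n^2L$ marked individuals. This is at most $T$ in all. The rest of $z_0\cup R$ is balanced and becomes one part. □

### Proof of Theorem 4.5(a)

Let the integer $\rho=2^{O(n)}$ bound the mass in Remark 5.5(2). Put $E=2^{2n+5}\rho$ and $L=2E$, and take $R$ from Lemma A.2.

The *type* of an individual is its value of $(\gamma,f_1,\dots,f_n)$. From $V\setminus R$, set aside $E$ members of each type, or all members if there are fewer. Extend these minimally to a balanced set $X\subseteq V\setminus R$. Let $V'=V\setminus(R\cup X)$, and let $K'$ be its cost of fairness. Then $|R\cup X|=2^{O(n)}$ and $K'\le K+2^{O(n)}$.

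If $|V'|\le72K'+11L$, publish $V$ as one part. If $K'=0$, publish $V'$ as singletons and $R\cup X$ as one part. Both satisfy the theorem.

Otherwise the total gap of $V'$ is $\Delta'=2K'/|V'|\in(0,1/36)$, and we apply the construction of Section 5 to $V'$. Leaving out the raw signals and the final secret signal, let $y_a$ be the sum of the signals with decision vector $a\in\{\pm1\}^n$. Let $x_a$ be an integer vector for $a$ as in Remark 5.5(2). We round as follows.

- For each type, round its total raw mass down, and publish that many of its members in $V'$ as singletons.
- For each nonzero $y_a$, round its mass on each type down, and place that many further members of $V'$ in a part $z_a$.
- Add to $z_a$ members of $X$ with the type counts of $2^{n+2}x_a$. Add one more if needed to make its size odd.

Every type occurring in $V'$ has at least $E$ members in $X$, which is enough for the last step. There are at most $2^{n+1}$ types, so
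$$a_jf_j(z_a)\ge-2^{n+1}+2^{n+2}-1>0.$$
Thus $z_a$ receives the decisions $a$.

The changes to all type counts add up to at most $E$ in absolute value. Before rounding, the disparities and the total imbalance of these signals were zero. After rounding, each is at most $E$ in absolute value. The unused members of $V\setminus R$ can therefore be made into a balanced part $z_0$ by adding at most $E$ of the singletons. Enough exist, since each group has at least $|V'|/11-2^n\ge E$ singletons by Remark 5.5(1).

We now have a proper partition of $V\setminus R$ with all $|D_j|\le L$. By Remark 5.5(3), each task either takes both values in both groups, or treats all unbalanced parts alike and so has $D_j=0$. No task equals $\pm\gamma$ on $V'$, because $\Delta'<1$. Apply Lemma A.2 with empty drafts. The number of linked individuals is at most
$$29\Delta'|V'|+2^{O(n)}=58K'+2^{O(n)}\le72K+2^{O(n)}.\qquad□$$

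### Proof of Theorem 4.5(b)

Let $C$ be the constant from part (a). Put $L=K+60n$ and take $R$ from Lemma A.2. Let $P=n^c$ for a sufficiently large absolute integer $c$. The implied constants in Steps 1–6 do not depend on $c$. Set
$$q=\lceil n/t\rceil,\qquad m_0=P\,(K+2^{Ct}),\qquad M=m_0P^{3q+1}.$$
Then $m_0\ge K+|R|+L$. We will link at most $PM$ individuals, which proves the theorem. If $|V|\le PM$, publish one part. Otherwise $V'=V\setminus R$ has at least $PM/2$ members. Choose the signs of the tasks so that $f_j(V')\le0$.

**Step 1: a representative supply.** Match the two groups of $V'$ in pairs, and order the pairs by Fact A.3. Call the first $M$ pairs the *supply*. Consider any run of consecutive supply pairs, and let $A,A'$ be its members in the two groups. The group averages of $f_j$ on $V'$ differ by at most $4(K+|R|)/|V'|$, and their sum is nonpositive. Hence, for all $j$,
$$|f_j(A)-f_j(A')|\le16n+\frac{4M(K+|R|)}{|V'|}\le K+17n,\qquad f_j(A)+f_j(A')\le16n. \tag{5}$$
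Let $V''$ be $V'$ without the supply. From now on, $S_j$ denotes the target restricted to $V''$. By (5), $|\gamma(S_j)|\le K+|R|+L\le m_0$.

**Step 2: blocks and stages.** Sort the tasks by increasing $|S_j|$, and cut the list into blocks $1,\dots,q$ of at most $t$ tasks. Put $\sigma_0=m_0$. For $r\ge1$, let $\sigma_r$ be the larger of $m_0$ and the largest target size in block $r$.

Choose $r_0\in\{0,\dots,q\}$ minimizing $\sigma_rP^{-3r}$, and put $m=\sigma_{r_0}$. Then $m_0\le m\le m_0P^{3r_0}$. Renumber the blocks and the $\sigma_r$ by subtracting $r_0$ from the index. Targets in blocks $r\le0$ now have size at most $m$. For $r\ge1$ we have $\sigma_r\ge mP^{3r}>m_0$, so $\sigma_r$ is the largest target size in block $r$.

Give a task $i$ in block $r\ge2$ the *stage*
$$s=\begin{cases}2r-3&\text{if }|S_i|\le8n\sigma_{r-1},\\ 2r-2&\text{otherwise.}\end{cases}$$
Tasks in block 1 have stage 0. Put $a_s=mP^s$. For each block $r\ge2$ and $s\in\{2r-3,2r-2\}$, and each task $i$ in that block,
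$$Pa_s\le\sigma_{r-1}\le|S_i|,\qquad Pa_s\le M. \tag{6}$$

Define the *source* $T_i$ of a task in block $r\ge2$ as follows. If its stage is odd, $T_i=S_i$. If its stage is even, $T_i$ is $S_i$ with all targets of blocks below $r$ removed. Each group contains at least $(|S_i|-m_0)/2\ge3|S_i|/8$ members of $S_i$. In the even case, at most $n\sigma_{r-1}<|S_i|/8$ are removed. So each group contains at least $|S_i|/4$ members of $T_i$.

Our aim is to free $a_s$ members of $T_i$ in each group, while keeping $|D_i|\le a_s$.

**Step 3: proportional thinning.** For each block $r\ge2$, choose a balanced $W_r\subseteq V''$ that contains every target of size at most $8n\sigma_{r-1}$ and has $|W_r|\le16n^2\sigma_{r-1}$. Put
$$\eta_r=\frac{8n\,a_{2r-3}}{\sigma_{r-1}},\qquad \xi=\sum_{r\ge2}\eta_r\mathbf 1_{W_r}.$$
By (6), $\sum_r\eta_r\le8n^2/P\le1/2$. Also $\eta_r|W_r|\le128n^3a_{2r-3}$.

By Fact A.4, round $\xi$ to a set $X\subseteq V''$, with error $O(n)$ on the intersection of each group with $V''$, with each $S_j$, and with each $T_i$. Then $|\gamma(X)|=O(n)$. Add to $X$ all targets of blocks $r\le0$, and extend the result to a balanced set $X^*\subseteq V''$ with $|X^*\setminus X|=O(nm)$.

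Let $j$ have stage $s\ge0$. If $2r-3\ge s$, then $S_j\subseteq W_r$. These terms of $\xi$ remove a common fraction of $S_j$, which only shrinks its imbalance. Bounding the other terms by their mass gives
$$|\gamma(S_j\setminus X^*)|\le O(nm)+128n^3\sum_{1\le s'<s}a_{s'}. \tag{7}$$
Provisionally, publish $V''\setminus X^*$ as singletons.

**Step 4: anchors.** Process the tasks of positive stage in increasing order of stage. For task $i$, of stage $s$ and block $r$, we obtain $a_s$ unused members of $T_i$ in each group. Call them its *anchors*.

If $s$ is odd, $X$ contains at least $\eta_r|S_i|/4-O(n)\ge na_s$ members of $T_i$ in each group. Earlier tasks have taken at most $(n-1)a_s$ of them. Take the anchors from the rest.

If $s$ is even, the number of members of $T_i\setminus X^*$ in each group is at least
$$|S_i|/8-O(nm)\ge3na_s+2^{t+1},$$
by (6) and $m\ge2^t$. Earlier tasks have used at most $3(n-1)a_s$ of them. Block $r$ has at most $2^t$ label patterns. So in each group we can find $a_s$ disjoint unused triples in $T_i\setminus X^*$, each agreeing on all tasks of block $r$. Their members lie outside all targets of earlier blocks.

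From each triple, take one member as an anchor. Link the other two with one supply member of the same group, forming a part of size three. The two groups together use a fresh run of $a_s$ supply pairs.

Such a part has the same imbalance as the three singletons it replaces. It also receives their decisions on every task of blocks at most $r$, so those disparities do not change. Any other task has stage greater than $s$, and its disparity changes by at most 3 per triple.

**Step 5: block 1.** The remaining singletons form a balanced set $F$. The triples avoid the targets of block 1. By (7), those tasks therefore have cost of fairness $O(n^2m)$ on $F$. If block 1 exists, apply the construction of part (a) to $F$ and these tasks. It gives a proper partition of $F$ that links $O(n^2m)+2^{Ct}=O(n^2m)$ individuals. No disparity changes by more than this number.

Let $z_0$ consist of $X^*$, the anchors taken from triples, and the unused supply. It is balanced, so we have a proper partition of $V'$. Its disparities are as follows.

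- A task of a block $r\le0$ selects no unbalanced part, so $D_j=0$.
- A task of block 1 rejects the parts made in Step 4 and has zero disparity on $F$, so $D_j=0$.
- A task of stage $s\ge1$ has $|D_j|=O(n^3a_{s-1})\le a_s$, by (7), Step 4 and the bound just given.

**Step 6: drafts.** Let $i$ have stage $s\ge1$ and $b=-D_i\ne0$. Take a fresh run of $|b|$ supply pairs, and name its two sides so that $\gamma(A)=b$ and $\gamma(A')=-b$. The number
$$k=\max\Bigl\{0,\ -\frac{f_i(A)+f_i(A')}{2}\Bigr\}$$
is an integer with $k\le|b|\le a_s$. Form $k$ pairs of anchors of $i$, each with one member from each group. Split these pairs by Fact A.3, and add the two families to $A$ and $A'$ to obtain $y$ and $y'$.

Then $\gamma(y)=b$ and $\gamma(y')=-b$. By (5),
$$|f_j(y)-f_j(y')|\le K+51n\quad\text{for all }j,\qquad 0\le f_i(y)+f_i(y')\le16n.$$
So $y,y'$ form an $(i,b,L)$-draft inside $z_0$. These drafts are disjoint. Steps 4 and 6 together use at most $2nM/P\le M$ supply pairs, so the supply suffices.

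On $V'$, every target has size at most $|V'|/2$ and imbalance at most $m_0<|V'|/2$ in absolute value. Hence every task takes the value $-1$ in both groups, and none equals $\pm\gamma$. A task of positive stage also takes the value $+1$ in both groups. Lemma A.2 therefore applies.

The number of linked individuals is at most $|R|+2M+O(n^3M/P)\le PM$. □

### Rounding Facts

The Steinitz lemma, in the form proved in [8], states that vectors of norm at most 1 in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$.

**Fact A.3.** *Any family of disjoint ordered pairs of individuals can be ordered so that the following holds for every task $j$ and every run of $s$ consecutive pairs. The sum of $f_j$ over the first members of the run is within $8n$ of $s$ times its average over all first members, and likewise for second members. Consequently, the family can be split into two subfamilies whose unions have margins differing by at most $34n$ on every task.*

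*Proof.* Associate with $(u,v)$ the vector $(f_j(u),f_j(v))_{j\in[n]}\in\mathbb R^{2n}$, and subtract the mean. The resulting vectors have maximum norm at most 2. In a Steinitz order, partial sums have norm at most $4n$, so sums over runs have norm at most $8n$. Cutting the order in the middle gives margins differing by at most $32n+2$. □

**Fact A.4.** (Basic-Solution Rounding, as in [4]) *For $\xi\in[0,1]^V$ and sets $A_1,\dots,A_k\subseteq V$, there is $X\subseteq V$ with $\bigl||X\cap A_i|-\xi(A_i)\bigr|\le k$ for all $i$.*

*Proof.* A vertex of the polytope $\{x\in[0,1]^V:x(A_i)=\xi(A_i)\text{ for all }i\}$ has at most $k$ fractional coordinates. Round them arbitrarily. □
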